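# Quasi-Polynomial Proofs of Accuracy for Smooth Fixed-Depth Transformers with Bounded Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that multi-layer transformers have nearly tight proofs of accuracy of quasi-polynomial length, provided their activations stay in a polylogarithmic range. The result covers any fixed number of layers of softmax attention, smooth MLPs and layer normalization, on any task generated by a constant-depth Boolean circuit. The range condition concerns logits, MLP pre-activations and normalization factors, and may fail on a sufficiently small inverse-polynomial fraction of inputs. Weights may be polynomially large, so worst-case errors may grow polynomially at every layer. We give a deterministic procedure whose lower bound on accuracy is valid for all weights. Under the range condition, the bound is within an inverse polynomial of the accuracy at an inverse-polylogarithmic margin. The procedure fits a low-degree polynomial to every activation and checks that the polynomials are locally consistent. As consequences, sparse circuits perturbed by initialization-scale noise have such proofs, and one explicit test set evaluates all models that satisfy the range condition.

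## 1 Introduction

Formal guarantees for neural networks are useful only if they cost much less than running the network on every input. Gross et al. [6] proposed deriving such *compact proofs* from mechanistic interpretations. They demonstrated the approach on one-layer, one-head, attention-only transformers trained on Max-of-$K$.

Their work leaves two questions. The first is whether compact proofs exist for deeper models with MLPs and layer normalization. The second concerns *compounding structureless errors*. The unexplained part of each weight matrix looks like noise, and worst-case bounds on its effect multiply across components until they are vacuous. Gross et al. speculate that there is often no short, interpretable reason why the actual errors stay small. They suggest heuristic guarantees as a way out.

We answer the first question at quasi-polynomial length, for smooth fixed-depth transformers whose activations typically stay in a polylogarithmic range (Section 4). Compounding does not obstruct these proofs. Every activation can be described to inverse-polynomial precision by a polynomial of polylogarithmic degree. That precision absorbs the worst-case growth of errors, and it can be verified one operation at a time.

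We then apply the theorem to models with structureless noise and derive a universal test set (Section 5). The results use no complexity-theoretic assumption. They are asymptotic in the model size and do not improve the numerical bounds of [6].

## 2 Surrogate models for proofs

**Bounds on global performance.** The *margin* of a model on a labeled input is the correct logit minus the largest other logit. Let $\mathrm{acc}_\gamma$ be the probability that the margin exceeds $\gamma$, and let $\mathrm{acc}=\mathrm{acc}_0$. We seek statements of the form $\mathrm{acc}\ge b$.

**Proof template.** Following [6], a proof consists of a computation from weights to a bound $b$, together with an argument that the bound is valid for all weights. Its length is the length of the computation. We count bit operations and interpret the model over the reals.

**Proof as local consistency.** A *surrogate* assigns a polynomial in the input to each intermediate value of the model. We express each operation by quadratic equations and substitute the surrogate into them. The mean squared residual is the mean of a low-degree polynomial, so it can be computed exactly. If it is small enough, the surrogate follows the model on almost every input.

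## 3 Setting

**Model architecture.** A model has token and positional embeddings, $L$ layers, and an unembedding at the last position. Each layer has multi-head softmax attention with any fixed mask, an MLP, and residual connections. The MLP may be gated, and its activation is GELU, SiLU or $\tanh$. Layer normalization may precede or follow any sublayer. It divides by $\sqrt{\mathrm{Var}+\epsilon_{\mathrm{LN}}}$, where $\epsilon_{\mathrm{LN}}>0$.

The model has *size at most $N$*, where $N\ge3$, if:

- the context length $K$, vocabulary size $d_{\mathrm{vocab}}$, widths and number of heads are at most $N$;
- every parameter is a rational of modulus at most $N$ with at most $N$ bits.

**Task.** A task is a circuit of unbounded fan-in AND, OR and NOT gates, with size at most $N$ and depth at most $L$. It maps a uniform string $x\in\{0,1\}^n$, $n\le N$, to one-hot encodings of the tokens and the label. Max-of-$K$ on uniform tokens is an example when $d_{\mathrm{vocab}}$ is a power of two. So are copying and key–value retrieval.

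**Bounded activations.** A model is *$B$-bounded* on an input if:

- all attention logits, MLP pre-activations and output logits lie in $[-B,B]$;
- every quantity $\mathrm{Var}+\epsilon_{\mathrm{LN}}$ lies in $[1/B,B]$.

This is a condition on the values that occur in the forward pass. It places no further restriction on weight norms. Already at $B=O(\log N)$, a head can put almost all of its attention on one position.

## 4 Proofs of model performance

| Proof | Models | Length | Tightness |
|---|---|---|---|
| Brute force | all | exponential | exact |
| Cubic [6] | one attention head, Max-of-$K$ | $O(d_{\mathrm{vocab}}^3K^2)$ | measured empirically |
| Theorem 1 | $L$ layers, typically $B$-bounded | $\exp(O_L(B^{O(L)}))$ | $\mathrm{acc}_{1/B}-1/N$ |

### 4.1 The brute-force baseline

On uniform tokens, enumeration takes $d_{\mathrm{vocab}}^K$ forward passes. When the context length is a power of $N$, this is $\exp(N^{\Omega(1)})$.

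### 4.2 A quasi-polynomial proof

**Theorem 1.** *There is an absolute constant $C$ such that, for every $L$, there are a constant $A$ and a deterministic algorithm with the following properties. The input is an $L$-layer model and a task as in Section 3, both of size at most $N$, and an integer $B$ with $\log N\le B\le N$. In time $\exp(AB^{CL})$, the algorithm either fails and outputs $b=0$, or succeeds and outputs a number $b$.*

1. *Whenever it succeeds,*
$$\mathrm{acc}_{1/B}-1/N\;\le\; b\;\le\;\mathrm{acc}.$$
2. *Whenever it succeeds, it also outputs a polynomial in $x$ of degree at most $AB^{CL}$ for every activation. On at least a $1-1/N$ fraction of inputs, all activations are within $1/N$ of their polynomials.*
3. *It succeeds if the model is $B$-bounded with probability at least $1-N^{-A}$.*

For $B=\mathrm{polylog}\,N$, the proof has length $\exp(\mathrm{polylog}\,N)$. Boundedness is used only in part 3. A reader of the proof does not have to take it on trust.

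The algorithm has three steps (Appendix D).

1. Run a clipped copy of the model on an explicit set of strings with bounded independence.
2. Fit a low-degree polynomial to each intermediate value by $L^4$ regression.
3. Compute the mean squared residual of the local equations. If it is small, read the bound from the mean of the output polynomial.

### 4.3 Why good surrogates exist

**Softmax is the main difficulty.** With logits of size $\log N$, the softmax denominator ranges over a polynomial factor. Its reciprocal has no uniform approximation of polylogarithmic degree on that range.

**Separating scale from value.** We study the model on a small random cube of nearby inputs. At almost every vertex, fixing a few coordinates determines a given logit to within $\pm1$ (Lemma 6). The order of magnitude of the denominator is therefore determined by a few narrow DNFs, to which the switching lemma applies. Given the order of magnitude, a short geometric series computes the reciprocal to high precision (Lemma 9).

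**Multiplying approximations.** The local equations contain products, so approximation in $L^2$ is insufficient. We upgrade it to $L^8$ at polynomial cost in the degree (Lemma 10).

## 5 Results

### 5.1 Structureless noise does not rule out compact proofs

Consider a sparse, interpretable circuit with independent noise added to every attention, MLP and unembedding matrix.

**Corollary 2.** *Fix $L$, let $2\le s\le\mathrm{polylog}\,N$, and let $N$ be large. Fix a task. Consider a random bias-free model of size at most $N$ with the following properties.*

- *Embeddings and normalization gains have entries of modulus at most $s$, and $1/s\le\epsilon_{\mathrm{LN}}\le1$.*
- *Every other matrix is $W_0+G$, where $W_0$ is fixed and has rows of $\ell_1$ norm at most $s$.*
- *All entries of all the matrices $G$ are independent, centered and subgaussian with parameter $s/\sqrt{\text{fan-in}}$.*
- *Attention logits are scaled by some $\varsigma\le d_{\mathrm{head}}^{-1/2}$. In each head, the entries of $\varsigma Q_0^\top K_0$ have absolute sum at most $s$, where $Q_0,K_0$ are the fixed parts of the query and key matrices.*

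*With probability at least $1-1/N$ over the noise, there is a proof of length $\exp(\mathrm{polylog}\,N)$ of a bound $\mathrm{acc}\ge b$ with $b\ge\mathrm{acc}_{1/\log N}-1/N$.*

The noise may be as large as a standard random initialization. Its rows then have $\ell_1$ norm of order $\sqrt{\text{fan-in}}$, so coordinatewise worst-case bounds lose that factor at each matrix.

### 5.2 The proof certifies a description of every activation

Gross et al. observe that compact proofs both use and supply understanding. Part 2 of Theorem 1 is a precise instance: the proof contains a description of every activation by low-order interactions, and certifies that the description is faithful. The description is found automatically, however, and need not be readable by a person.

### 5.3 One test set serves all bounded models

A distribution on $\{0,1\}^n$ is *$j$-wise independent* if every set of at most $j$ coordinates is uniform. Write $\mathrm{acc}^\mu$ for accuracy when $x\sim\mu$.

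**Theorem 3.** *In the setting of Theorem 1, suppose the model is $B$-bounded with probability at least $1-N^{-A}$. Then every $AB^{CL}$-wise independent distribution $\mu$ satisfies*
$$\mathrm{acc}^\mu_{1/B}\le\mathrm{acc}+1/N,\qquad \mathrm{acc}_{1/B}\le\mathrm{acc}^\mu+1/N.$$

For polylogarithmic $B$, there are explicit such distributions with quasi-polynomial support [1]. They do not depend on the weights.

## 6 Related Work

**Compact proofs.** The framework is due to Gross et al. [6]. Later work applies it to networks for group operations [21] and relates it to crosscoders [13]. These proofs start from an interpretation of the model, and their tightness is an empirical matter. Theorem 1 guarantees tightness for a class of models.

**Mechanistic estimation.** Heuristic arguments [4] presume independence where proofs must establish it. Wu et al. [22] estimate the expected output of wide random MLPs faster than sampling. Their estimates are much cheaper than ours, but the guarantee averages over weights and does not certify a given model.

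**Transformers and circuits.** Unique hard attention transformers [8] and constant-precision transformers (see [18]) lie in $\mathsf{AC}^0$. Braverman's theorem [3] therefore gives them a version of Theorem 3.

Our class is not covered in this way. One layer computes $\tanh(K^{-1/2}\sum_i(-1)^{x_i})$ with typically bounded activations, whereas $\mathsf{AC}^0$ cannot approximate majority [17]. For softmax transformers, sensitivity and parity bounds appear in [7, 10, 11]. These do not give certificates.

**Techniques.** We use Håstad's switching lemma [9] and the restriction method of Linial, Mansour and Nisan [12]. Lemma 6 adapts Nisan's construction of certificates from disjoint blocks [15] and the use of Markov's inequality by Nisan and Szegedy [16]. Estimating a sum by minima of exponential variables is standard; see Cohen [5]. The analytic step of Lemma 10 follows Mendel and Naor's argument for tail spaces [14].

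## 7 Conclusion and Future Work

**Summary.** For smooth fixed-depth transformers on constant-depth tasks, typically polylogarithmic activations suffice for quasi-polynomial proofs of accuracy that are tight up to a small margin. Worst-case compounding determines the precision needed from a surrogate. The degree depends only polylogarithmically on that precision.

**Limitations and future work.** The proofs are far longer than the parameter count, and their degree grows exponentially with depth. For Theorem 3 this growth is necessary, since a label can be the parity of $(\log N)^{\Omega(L)}$ bits. Particular trained models may have surrogates of much lower degree, and the same checks would apply to them.

We do not cover ReLU or polynomially large pre-activations. Either allows MLPs to simulate threshold circuits. An analogous theorem would then derandomize $\mathsf{TC}^0$, which is known to imply $\mathsf{NEXP}\not\subseteq\mathsf{TC}^0$ [2, 20]. We leave open whether the range condition can be allowed to fail on a constant fraction of inputs.

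## A Mathematical definitions

Boolean cubes carry the uniform measure, and logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences. The integer $k$ and the real number $\lambda$ always exceed a suitable absolute constant.

Write $f=\sum_S\hat f(S)\chi_S$ for the Fourier expansion. Let $f^{\le T}$ and $f^{>T}$ be its parts of degree at most $T$ and above $T$. Define
$$\deg_\lambda f=\min\{T\in\mathbb Z_{\ge1}:\|f^{>T}\|_2\le e^{-\lambda}\}.$$

**Univariate polynomials.** Let $\mathrm{Ch}_i$ be the Chebyshev polynomials of the first kind. We use three classical facts.

- **(P1)** Markov's inequality: a polynomial $F$ of degree $d$ satisfies $\sup|F'|\le2d^2\sup|F|$ on $[0,1]$.
- **(P2)** If $\deg P\le d$ and $|P|\le1$ on $[-1,1]$, then $|P|\le3$ and $|P'|\le3d^2$ on $[-1-d^{-2},1+d^{-2}]$. This follows from the extremal growth of $\mathrm{Ch}_d$ and (P1).
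- **(P3)** If $\phi$ is holomorphic with $|\phi|\le M$ within distance $\kappa\le1$ of $[-1,1]$, its Chebyshev coefficients satisfy $|c_i|\le2M(1+\kappa)^{-i}$. Truncation at degree $d$ has uniform error at most $2M(1+\kappa)^{-d}/\kappa$ [19, Chapter 8].

**Restrictions.** A restriction $\rho$ of rate $p$ leaves each coordinate free independently with probability $p$, and fixes the others uniformly. As in [12],
$$\mathbb E\|f_\rho^{>j}\|_2^2=\sum_S\hat f(S)^2\Pr[\mathrm{Bin}(|S|,p)>j].$$
A binomial variable is at least the floor of its mean with probability at least $1/2$. Hence, for integers $j\ge0$,
$$\|f^{>(j+1)/p}\|_2^2\le2\,\mathbb E\|f_\rho^{>j}\|_2^2.\tag{1}$$

Call $z$ *$k$-tame* if $|z|\le1$ and $\|z^{>k}\|_2\le2^{-k}$.

**Lemma 4 (Taming).** *If $|z|\le1$ and $T\ge\deg_{2k}z$, a restriction of rate $1/T$ makes $z$ $k$-tame except with probability $4^{-k}$.*

*Proof.* The identity above gives $\mathbb E\|z_\rho^{>k}\|_2^2\le e^{-4k}+1/(k+1)!\le16^{-k}$. So this quantity exceeds $4^{-k}$ with probability at most $4^{-k}$. ∎

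**Lemma 5 (Piecewise polynomials).** *Let $|h|\le3$. Suppose that $s$ DNFs of width $k$ partition the cube into cells, on each of which $h$ agrees with a polynomial of degree at most $j$. Then*
$$\|h^{>10k(sk+j+1)}\|_2^2\le18s\,2^{-k}.$$

*Proof.* The switching lemma [9] states that a width-$k$ DNF, restricted at rate $p$, has decision-tree depth at least $t$ with probability at most $(5pk)^t$. Take $p=1/(10k)$. Except with probability $s2^{-k}$, all the restricted DNFs have degree at most $k$, and then $h_\rho$ has degree at most $sk+j$. Apply (1). ∎

**Hybrid cubes.** Fix an integer $m$ and a rate $q\le1/2$. Let $x$ be uniform, and let $U_1,\dots,U_m$ be independent strings of independent Bernoulli($q$) bits. For $H=(x,U_1,\dots,U_m)$ and $a\in\{0,1\}^m$, put
$$f^H(a)=f\Big(x\oplus\bigoplus_i a_iU_i\Big).$$
Then $\chi_S^H=\chi_S(x)\chi_{V(S)}$, where $V(S)=\{i:\chi_S(U_i)=-1\}$. Each $i$ belongs to $V(S)$ independently with probability
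$$\theta_S=\tfrac12\big(1-(1-2q)^{|S|}\big)\le q|S|.$$
Averaging over $x$ removes cross terms, so
$$\mathbb E\,\widehat{f^H}(V)^2=\sum_S\hat f(S)^2\Pr[V(S)=V].\tag{2}$$
If $|S|>1/q$, then $\theta_S>1/3$. Therefore, for integers $j$ with $j+1\le m/3$,
$$\|f^{>1/q}\|_2^2\le2\,\mathbb E\|(f^H)^{>j}\|_2^2.\tag{3}$$

## B Low degree survives each nonlinearity

### B.1 A few coordinates determine a coarse value

Call a subcube *large* if it fixes at most $k$ coordinates. Any union of large subcubes is a DNF of width $k$.

**Lemma 6 (Pinning).** *Let $z$ be $k$-tame, let $m\ge k$, and let $0<\delta\le1$ satisfy $k+7\le\delta^22^k$. Take a hybrid cube with*
$$q=\big(\delta/(2304m^7)\big)^2,$$
*and put $f=z^{\le k}$ and $g=(f^H)^{\le k}$. Call a vertex $a$ pinned if it lies in a large subcube on which $|g-z^H(a)|\le\delta$ everywhere. Then each vertex is pinned with probability at least $1-2^{-k}$, and*
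$$\mathbb E\|z^H-g\|_2^2\le4^{1-k}.$$

*Proof.* Put $\nu=72m^4\sqrt q=\delta/(32m^3)$ and $\tau=\delta/(8m)$. Thus $\nu/\tau=1/(4m^2)$.

*Truncation.* By (2), $\mathbb E\,\widehat{f^H}(V)^2\le(qk)^{|V|}\le\nu^{2|V|}$. Minkowski's inequality gives
$$\big(\mathbb E\|f^H-g\|_\infty^2\big)^{1/2}\le\sum_{r>k}(m\nu)^r\le\tfrac\delta4\,2^{-k}.\tag{4}$$
Together with $\|z-f\|_2\le2^{-k}$, this proves the second claim.

Translating the hybrid cube preserves its distribution and commutes with Fourier truncation. It remains to consider the vertex $a=0$.

*Expansion at the vertex.* Write $f^H(a)=\sum_Vc_V\prod_{i\in V}a_i$, where
$$c_V=\sum_{W\subseteq V}(-1)^{|V\setminus W|}f^H(1_W)=\sum_S\hat f(S)\chi_S(x)\prod_{i\in V}(\chi_S(U_i)-1).$$
The second expression gives $\mathbb Ec_V^2\le(4qk)^{|V|}\le\nu^{2|V|}$. Given $x$, coefficients indexed by disjoint sets are independent. To use this, we need the moment bound conditionally on $x$.

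*Conditional moments.* For $1\le r\le k$, let $\Phi_r(t)=\mathbb E[c_{[r]}^2\mid x]$ when the flip rate is $t\in[0,1]$ instead of $q$. The function $c_{[r]}^2$ has degree at most $2k$ in each $U_i$. It vanishes if any of $U_1,\dots,U_r$ is zero. Hence $\Phi_r$ is a polynomial of degree at most $2kr$ that is divisible by $t^r$.

Let $\Psi_r(x)$ be the average of $(z-f)^H(1_W)^2$ over uniform $W\subseteq[r]$, uniform $t\in[0,1]$, and the $U_i$ at rate $t$. Its mean over $x$ is at most $4^{-k}$. Call $x$ *typical* if $\Psi_r(x)\le1$ for all $r\le k$. This fails with probability at most $k4^{-k}$.

For typical $x$, Cauchy–Schwarz and $f^2\le2+2(z-f)^2$ give $\int_0^1\Phi_r\le4^{r+1}$. So $F(t)=\int_0^t\Phi_r$ has degree at most $3k^2$ and is bounded by $4^{r+1}$ on $[0,1]$. Apply (P1) $r+1$ times, and then Taylor's theorem to $F'$ at zero:
$$\Phi_r(q)\le q^r(72k^4)^{r+1}\le\nu^{2r}.$$

*Heavy sets.* Call a nonempty $V$ *heavy* if $|c_V|>\tau^{|V|}$. By the unconditional bound, a heavy set of size above $k$ exists with probability at most $\sum_{r>k}(m\nu/\tau)^r\le4^{-k}$.

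Now fix a typical $x$. There are at most $m^{2r}$ families of disjoint nonempty sets with total size $r$. If each member has size at most $k$, then all members are heavy with probability at most $(\nu/\tau)^r$. So such a family with total size above $k$ exists with probability at most $4^{-k}$.

Outside these events, take a maximal disjoint family of heavy sets. Its union $J$ has size at most $k$ and meets every heavy set. Every $a'$ that vanishes on $J$ therefore satisfies
$$|f^H(a')-f^H(0)|\le(1+\tau)^m-1\le\delta/4.$$
By (4), $\|f^H-g\|_\infty\le\delta/4$ except with probability $4^{-k}$. Also $|z(x)-f(x)|\le\delta/2$ except with probability $4^{1-k}/\delta^2$. When all these bounds hold, $0$ is pinned. The total failure probability is at most $(k+7)\delta^{-2}4^{-k}\le2^{-k}$. ∎

### B.2 Polynomials and products

**Lemma 7 (Bounded polynomials).** *Let $|z|\le1$. Let $P$ have degree at most $d$, where $1\le d\le e^\lambda$, and satisfy $|P|\le1$ on $[-1,1]$. Then*
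$$\deg_\lambda P(z)\le(d\lambda)^C\deg_{C\lambda}z.$$

*Proof.* Let $k=\lceil10\lambda\rceil$, and first suppose that $z$ is $k$-tame. Apply Lemma 6 with $\delta=d^{-2}$ and $m=100dk^2$.

Let $I$ be the indicator of the union of all large subcubes on which $|g|\le1+\delta$. It equals $1$ at every pinned vertex. Put $h=I\cdot P(g)$. By (P2), $|h|\le3$ and
$$\mathbb E\|P(z^H)-h\|_2^2\le2^{-k}+9d^4\,4^{1-k}\le2^{1-k}.$$
Lemma 5, with $s=1$ and $j=dk$, gives $\|h^{>30dk^2}\|_2^2\le18\cdot2^{-k}$. By (3),
$$\|P(z)^{>1/q}\|_2^2\le80\cdot2^{-k},\qquad 1/q=(dk)^{O(1)}.$$

For general $z$, restrict at rate $1/T$ with $T=\deg_{2k}z$. Lemma 4 and (1) give
$$\|P(z)^{>(1/q+1)T}\|_2^2\le2(80\cdot2^{-k}+4^{-k})\le e^{-2\lambda}.\qquad∎$$

**Corollary 8 (Products).** *If $|f|,|g|\le e^\lambda$, then $\deg_\lambda(fg)\le\lambda^C\max(\deg_{C\lambda}f,\deg_{C\lambda}g)$.*

*Proof.* Write $fg=e^{2\lambda}(z_+^2-z_-^2)$ with $z_\pm=(f\pm g)/(2e^\lambda)$. Apply Lemma 7 to the squares, with $4\lambda$ in place of $\lambda$. ∎

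### B.3 Softmax

**Lemma 9 (Softmax).** *Let $K,B\le e^\lambda$ be positive integers. Let $u_1=0$, and let $u_2,\dots,u_K$ be functions with values in $[-B,B]$. Then $\pi=1/\sum_je^{u_j}$ satisfies*
$$\deg_\lambda\pi\le(B\lambda)^C\max_j\deg_{C\lambda}u_j.$$

*Proof.* Put $k=\lceil C_0\lambda\rceil$, where the absolute constant $C_0$ is chosen last. Call a quantity *negligible* if it is at most $e^{O(\lambda)}2^{-\Omega(k)}$, with implied constants independent of $C_0$. Our choice of $C_0$ makes such quantities smaller than any prescribed power of $e^{-\lambda}$.

*Step 1: cap the weights.* Define
$$\psi(u)=\frac1{e^{-u}+e^{-4\lambda}},\qquad W=\sum_j\psi(u_j)\in[\tfrac12,e^{5\lambda}].$$
The function $\log\psi$ is increasing and 1-Lipschitz. If all $u_j\le2\lambda$, then $\pi\le1/W\le(1+e^{-2\lambda})\pi$. Otherwise both $\pi$ and $1/W$ are at most $2e^{-2\lambda}$. So it suffices to bound $\deg_{2\lambda}(1/W)$.

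*Step 2: reduce to tame functions.* In the strip $|\mathrm{Im}\,u|\le1$, the function $\psi$ is holomorphic and bounded by $e^{4\lambda}$. By (P3), it is within $e^{-3k}$ on $[-B,B]$ of a polynomial of degree $O(Bk)$. By Lemma 7, there is a number
$$T\le(Bk)^{O(1)}\max_j\deg_{O(k)}u_j$$
that bounds $\deg_{2k}$ for $e^{-5\lambda}W$ and for every $u_j/B$.

By Lemma 4, a restriction of rate $1/T$ makes all these functions $k$-tame, except with negligible probability. In view of (1) and $1/W\le2$, we may assume that they are tame. We must then show that $\deg_{3\lambda}(1/W)\le(Bk)^{O(1)}$.

*Step 3: estimate the scale of $W$.* Take the hybrid cube of Lemma 6 with $\delta=1/B$ and $m=k^{C_1}$, for an integer $C_1$ specified below. None of the estimates before that point depends on $m$. Let $g_j$ be the polynomial that the lemma gives for $u_j/B$. Define
$$t_j(a)=\max_{Q\ni a}\ \min_{a'\in Q}Bg_j(a'),$$
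where $Q$ ranges over large subcubes. Each set $\{t_j\ge t\}$ is a width-$k$ DNF. If $a$ is pinned for $u_j/B$, then $|t_j(a)-u_j^H(a)|\le1$.

Draw independent standard exponential variables $\xi_{lj}$, for $l\le k$ and $j\le K$. Put
$$r_l(a)=\max_j\log\frac{\psi(t_j(a))}{\xi_{lj}},\qquad r(a)=\min_{l\le k}r_l(a).$$
Each set $\{r_l\ge t\}$ is again a width-$k$ DNF. Let $\bar r$ be $\lfloor r\rfloor$ clipped to $[-k,k]$, and set
$$\sigma=\min\{2,\ e^{-\bar r}/(15k)\}.$$
This function is determined by at most $3k^2$ of these DNFs. By Lemma 5, $\|\sigma^{>40k^4}\|_2$ is negligible.

If $u_j^H(a)$ were used in place of $t_j(a)$, then $W^H(a)e^{-r(a)}$ would be the maximum of $k$ independent standard exponentials. That maximum lies in $[1/2,2k]$ except with probability $2^{1-k}$. At a vertex pinned for all $j$, using $t_j$ changes $r$ by at most $1$. Hence, except with probability $(K+2)2^{-k}$,
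$$W^H(a)\,e^{-\lfloor r(a)\rfloor}\in[1/(2e),\,2e^2k].$$
In this event neither clipping in the definition of $\sigma$ has any effect, and
$$1/(90k)\le\sigma(a)W^H(a)\le1.\tag{5}$$

*Step 4: invert.* Outside an event of negligible probability over $(H,\xi)$, only a negligible fraction of vertices violate (5). By Lemma 6 for $e^{-5\lambda}W$, we may also assume that $\|(W^H)^{>k}\|_2$ is negligible. Fix such $(H,\xi)$ and put
$$y=\min(1,\sigma W^H),\qquad F=\sigma\sum_{i=0}^{90k^2-1}(1-y)^i.$$
Where (5) holds, $y=\sigma W^H$ and $|F-1/W^H|\le2e^{-k}$. All these functions are bounded by $e^{O(\lambda)}$. So $\|y-\sigma W^H\|_2$ and $\|F-1/W^H\|_2$ are negligible.

On the cube $\{0,1\}^m$, apply in turn:

- Corollary 8 to $\sigma W^H$;
- Lemma 7 to the polynomial $(90k^2)^{-1}\sum_{i<90k^2}w^i$ at $w=1-y$;
- Corollary 8 to the final product with $\sigma$.

These three applications require precision only $e^{-O(\lambda)}$, with an absolute implied constant. For large $C_0$ they give $\deg_{4\lambda}F\le k^{C_1-1}$, where $C_1$ is an absolute integer. This specifies $m$.

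By (3), $\|(1/W)^{>1/q}\|_2\le e^{-3\lambda}$. Since $1/q=(Bk)^{O(1)}$, the proof is complete. ∎

## C Approximation in higher norms

**Lemma 10.** *If $|f|\le1$ and $T=\deg_{15\lambda}f$, there is a polynomial $p$ of degree $O(\lambda T^8)$ with $\|f-p\|_8\le e^{-\lambda}$.*

*Proof.* For complex $w$, let $\mathcal T_w$ multiply $\hat f(S)$ by $w^{|S|}$.

*A region of contraction.* Let $\zeta$ be a uniform sign, $a,b\in\mathbb C$, and $|w|\le1/3$. Expanding and using $\binom8{2j}\le7^j\binom4j$ gives
$$\mathbb E|a+wb\zeta|^8\le\mathbb E(|a|+|wb|\zeta)^8\le(|a|^2+|b|^2)^4\le\mathbb E|a+b\zeta|^8.$$
On one bit, $\mathcal T_w$ is affine in $w$, and $\mathcal T_1$ is the identity. So $\mathcal T_w$ contracts complex $L^8$ whenever $|w-(1-s)|\le s/3$ for some $s\in(0,1]$. Applying this to one coordinate at a time gives the same conclusion on every cube.

*Approximating smoothed functions.* We claim that, for $0<t<1$, the function $\mathcal T_{1-t}g$ is within $2^{-Dt^8}\|g\|_8$ in $L^8$ of a polynomial of degree $D$.

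Normalize $\|g\|_8=1$. By duality, it suffices to bound $\varphi(1-t)$, where $\varphi(w)=\mathbb E[h\,\mathcal T_wg]$, $\|h\|_{8/7}\le1$, and $h^{\le D}=0$. The polynomial $\varphi$ is bounded by $1$ on the discs above and vanishes to order greater than $D$ at zero.

Let $\mu(s)$ be the supremum of $|\varphi|$ on $|w-(1-s)|\le s/12$. The Schwarz lemma gives $\mu(1)\le4^{-D}$. The three-circles theorem, with radii $s/12$, $s/6$ and $s/3$, gives
$$\mu(s')\le\mu(s)^{1/2}\qquad\text{for }11s/12\le s'\le s.$$
We reach $t$ in $j=\lceil\log(1/t)/\log(12/11)\rceil$ steps, and $2^{-j}\ge t^8/2$. The claim follows.

*Removing the smoothing.* Take $r=\lceil2\lambda\rceil$, $t=2^{-8}/T$ and $f_0=(I-\mathcal T_{1-t})^rf$. Then
$$\|f_0\|_2\le(tT)^r+e^{-15\lambda}\le2^{1-8r},\qquad\|f_0\|_\infty\le2^r.$$
Hence $\|f_0\|_8\le\|f_0\|_2^{1/4}\|f_0\|_\infty^{3/4}\le2^{1-r}$.

By the binomial theorem, $f-f_0=\mathcal T_{1-t}g$ with $\|g\|_\infty\le2^r$. Apply the claim with $D=2r/t^8$. The total error is at most $3\cdot2^{-r}\le e^{-\lambda}$. ∎

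## D Details of the quasi-polynomial proof

### D.1 Circuits

Let $R,\Gamma$ be integers with $\log R\le\Gamma\le R$. An *$(R,\Gamma)$-circuit* has at most $R$ gates of the following kinds.

1. **Boolean:** an input bit, or a NOT or AND of Boolean gates.
2. **Affine:** an affine combination of gates, with coefficients of absolute sum at most $R$.
3. **Product:** the product of two gates.
4. **Activation:** $\phi(z)$ for a gate $z$, called its *argument*. Here $\phi$ is real on real arguments, and is holomorphic and bounded by $R$ within distance $1/\Gamma$ of $[-1,1]$.
5. **Softmax:** a block of gates $\pi_i=e^{z_i}/\sum_je^{z_j}$. The circuit must also contain, at smaller depth, the activation gates $s_{ij}=1/(1+e^{z_j-z_i})$ with arguments $(z_i-z_j)/\Gamma$.

Coefficients are rationals with at most $R$ bits. Each $\phi$ can be evaluated on $[-1,1]$ to $j$ bits in time polynomial in $R$ and $j$. The output $o$ is a softmax gate. In this appendix $L\ge1$ is the circuit depth, and $R$ is large in terms of $L$.

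Write $y_g(x)$ for the value of gate $g$. An input is *in range* if all activation arguments have modulus at most $1-1/\Gamma$. Let $\beta$ be the probability that a uniform input is out of range.

The *clipped circuit* clips each activation argument to $[-1,1]$ before using it. It agrees with the true circuit on inputs in range.

Put
$$d=\lceil\Gamma\log^2R\rceil,\qquad\omega=R^{-(\log R)/2}.$$
We attach *probes* to some gates. An AND gate gets the ANDs of all prefixes of its input list. An activation gate gets $t_i=\mathrm{Ch}_i(\text{clipped argument})$ for $0\le i\le d$. A probe has the depth of its gate.

Gates and probes together are *nodes*. Write $\bar y_v$ for the value of node $v$ in the clipped circuit. By induction on depth, $|\bar y_v|\le M:=R^{2^L}$.

### D.2 Local checks

By (P3), each activation has rational coefficients $c_i$ with $|c_i|\le3R$ and $|\phi-\sum_{i\le d}c_i\mathrm{Ch}_i|\le\omega$ on $[-1,1]$. They can be computed by quadrature. Let $\sum_{i\le d}c_i'\mathrm{Ch}_i$ be the degree-$d$ Taylor polynomial of $\sqrt{1-z^2}$ at zero. Its error on $[-1,1]$ is at most $|z|^d$.

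Introduce a variable $Y_v$ for each node. The *checks* are the following polynomials of degree at most two.

- For an input, NOT, affine or product gate: $Y_g$ minus its defining expression in the variables of its inputs, or minus $x_i$ for an input bit.
- For an AND gate: each prefix variable minus the product of the preceding prefix variable and the next input variable. The empty prefix is $1$, and the last prefix is the gate.
- For a softmax block: $\sum_iY_{\pi_i}-1$, and $Y_{\pi_i}Y_{s_{ji}}-Y_{\pi_j}Y_{s_{ij}}$ for all $i,j$.
- For an activation $g=\phi(z)$: the recurrence checks
$$Y_{t_0}-1,\qquad Y_{t_1}-Y_z,\qquad Y_{t_{i+1}}-2Y_zY_{t_i}+Y_{t_{i-1}},$$
the value check $Y_g-\sum_ic_iY_{t_i}$, and the range check
$$\Big(\sum_ic_i'Y_{t_i}\Big)^2+Y_z^2-1.$$

There are $R^{O(1)}$ checks, with coefficients of size $R^{O(1)}$. On an input in range, the values $\bar y_v$ make every check at most $\omega$ in modulus.

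**Lemma 11 (Local consistency determines the forward pass).** *There is a constant $a=a(L)\ge5$ with the following property. Let $\omega\le\alpha\le R^{-2a}$, and let $x$ be any input. If real numbers $Y_v$ make every check at most $\alpha$ in modulus, then*
$$|Y_g-y_g(x)|\le R^a\alpha\ \text{ for all gates},\qquad|Y_v-\bar y_v(x)|\le R^a\alpha\ \text{ for all nodes}.$$

*Proof.* Suppose both errors are at most $\Delta$ at smaller depths, where $\alpha\le\Delta\le R^{-5}$. We show that they are at most $R^{O_L(1)}\Delta$ at the next depth. Iterating $L$ times and choosing $a$ large proves the lemma.

The claim is immediate for input, NOT, affine and product gates. Along the prefixes of an AND, the errors satisfy $e_j\le(1+\Delta)e_{j-1}+2\Delta$, so they stay $O(R\Delta)$.

*Activations.* The range check gives $|Y_z|\le1+\alpha$. Let $z_0$ be $Y_z$ clipped to $[-1,1]$. As long as $|Y_{t_i}|\le2$, the $Y_{t_i}$ satisfy the Chebyshev recurrence at $z_0$ with errors at most $5\alpha$.

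Each error propagates through a Chebyshev polynomial of the second kind, of modulus at most $d$ at $z_0$. Induction on $i$ therefore gives
$$|Y_{t_i}-\mathrm{Ch}_i(z_0)|\le5(d+1)^2\alpha\le1.$$
The value check now gives $|Y_g-\phi(z_0)|\le R^{O(1)}\alpha$.

Both the true argument and the clipped argument lie within $2\Delta$ of $z_0$. On that interval, Cauchy's estimate gives $|\phi'|\le2R\Gamma$. Also $|\mathrm{Ch}_i'|\le d^2$ on $[-1,1]$. This proves the claim for the gate and its probes.

*Softmax.* Let $z_j$ be the largest true logit. Then $s_{ji}\ge1/2$ and $s_{ij}/s_{ji}=e^{z_i-z_j}\le1$. The pairwise checks give
$$Y_{\pi_i}=Y_{\pi_j}\big(e^{z_i-z_j}+O(\Delta)\big)+O(\Delta).$$
Summing over $i$ yields
$$1=Y_{\pi_j}\big(1/\pi_j+O(R\Delta)\big)+O(R\Delta).$$
Since $1/\pi_j\ge1$, we get $Y_{\pi_j}=\pi_j+O(R\Delta)$, and then the same estimate for every $i$. The logits in the clipped circuit are within $2\Delta$ of the true ones, so their softmax differs by $O(\Delta)$. ∎

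### D.3 Existence of surrogates

**Lemma 12.** *There is an absolute integer $C_2$ such that the following holds with $D=\Gamma^{C_2L}$. For all $L$ and $c$, there is an $A$ such that, if $R\ge A$ and $\beta\le R^{-A}$, every node has a polynomial $p_v^*$ of degree at most $D$ with*
$$\|p_v^*-\bar y_v\|_8\le R^{-c}.$$

*Proof.* We show the following by induction on $\ell$: for every $c$, if $A$ is large enough, each node of depth $\ell$ satisfies $\deg_{c\log R}\bar y_v\le\Gamma^{C\ell}$. Each step uses the hypothesis with a larger $c$. Every precision parameter $\lambda$ that occurs is a constant multiple of $\log R$. So we may assume $\lambda\le\Gamma^2$, and we also have $d\le2\Gamma^3$.

- Boolean nodes have $\deg_\lambda=O(\lambda)^\ell$ for $\lambda\ge\log R$, by the Linial–Mansour–Nisan theorem [12].
- Affine gates multiply the approximation error by at most $R$ and do not increase the degree.
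- Product gates are covered by Corollary 8.
- For an activation, clipping changes the argument by at most $M\sqrt\beta$ in $L^2$. Apply Lemma 7 to each $\mathrm{Ch}_i$ of the clipped argument. The gate is within $\omega$ of a linear combination of these probes.
- For a softmax gate $\pi_i$, let $u_j$ be $\bar y_{z_j}-\bar y_{z_i}$ clipped to $[-\Gamma,\Gamma]$. This clipping affects only inputs out of range. It changes the differences and the gate by at most $2M\sqrt\beta$ in $L^2$. Apply Lemma 9.

Each non-Boolean step multiplies the degree by at most $\Gamma^C$. Finally, apply Lemma 10 to $\bar y_v/M$. ∎

### D.4 The algorithm

For a family $\mathbf p=(p_v)$ of polynomials of degree at most $D$, define its *defect*
$$\mathrm{def}(\mathbf p)=\sum_{\text{checks }\mathcal C}\mathbb E_x\,\mathcal C(\mathbf p(x),x)^2.$$
This is the mean of a polynomial of degree at most $4D$. It is the same under every $4D$-wise independent distribution.

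The algorithm proceeds as follows, with $\alpha=R^{-2a}$.

1. Construct an $8D$-wise independent multiset $\mathcal X$ of size at most $(2R)^{8D}$ [1].
2. For each node, find a rational polynomial $p_v$ of degree at most $D$ that minimizes $\|p_v-\bar y_v\|_{L^4(\mathcal X)}$ to within $\omega$.
3. Compute $\mathrm{def}(\mathbf p)$ and $\mathbb Ep_o^2$ exactly on $\mathcal X$. Succeed if $\mathrm{def}(\mathbf p)\le\alpha^4$ and $\mathbb Ep_o^2\le4$.

Step 2 is a convex problem whose minimizer has coefficient norm at most $2M$, so the ellipsoid method applies. The total time is $\exp(\Gamma^{O(L)})$.

**Theorem 13.** *For every $L$ there is an $A$ such that the following hold for all $(R,\Gamma)$-circuits of depth $L$ with $R\ge A$.*

1. *Suppose the algorithm succeeds, and let $\mu$ be $4D$-wise independent. With $\mu$-probability at least $1-1/R$, every gate satisfies $|y_g-p_g|\le1/R$. Moreover, $|\mathbb E_\mu y_o-\mathbb Ep_o|\le1/R$.*
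2. *If $\beta\le R^{-A}$, the algorithm succeeds.*

*Proof.* For part 1, all checks have modulus at most $\alpha$ outside an event of $\mu$-probability $\alpha^2$. Outside that event, Lemma 11 bounds every gate error by $R^{-a}$. Since $0\le y_o\le1$ and $\mathbb E_\mu p_o^2\le4$, Cauchy–Schwarz gives
$$\mathbb E_\mu|y_o-p_o|\le R^{-a}+\alpha^2+2\alpha\le1/R.$$
Also $\mathbb E_\mu p_o=\mathbb Ep_o$.

For part 2, call a quantity *negligible* if it can be made at most $R^{-c}$, for any prescribed $c$, by increasing $A$. The checks are quadratic. So if $\|p_v-\bar y_v\|_4\le\eta\le1$ for all $v$, Cauchy–Schwarz gives
$$\mathrm{def}(\mathbf p)\le R^{O_L(1)}(\eta^2+\beta+\omega^2).\tag{6}$$
In particular, the family $\mathbf p^*$ of Lemma 12 has negligible defect.

Its defect is the same on $\mathcal X$. Apply Lemma 11 with tolerance $\max(\omega,\mathrm{def}(\mathbf p^*)^{1/4})$. This shows that $|p_v^*-\bar y_v|$ is negligible outside a negligible fraction of $\mathcal X$.

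By $8D$-wise independence, $\|p_v^*\|_{L^8(\mathcal X)}=\|p_v^*\|_8\le M+1$. Hölder's inequality then shows that $\|p_v^*-\bar y_v\|_{L^4(\mathcal X)}$ is negligible. The regression does at least as well, up to $\omega$. Hence
$$\|p_v-p_v^*\|_4=\|p_v-p_v^*\|_{L^4(\mathcal X)}$$
is negligible, and so is $\|p_v-\bar y_v\|_4$. By (6) and $0\le\bar y_o\le1$, both tests in step 3 pass. ∎

## E Application to transformers

### E.1 Proofs of Theorems 1 and 3

Take $R=N^c$ and $\Gamma=cB^2$, for a large integer $c=c(L)$. We write the task and the model as an $(R,\Gamma)$-circuit of depth $O(L)$.

The task uses Boolean gates, with OR expressed by AND and NOT. Embeddings, matrix multiplications and residual additions are affine. Attention logits, weighted sums of values, gating and variances use affine and product gates. The remaining operations are represented as follows.

- **Attention** is a softmax block over the unmasked positions, together with its gates $s_{ij}$. The logistic function is holomorphic and bounded by $1$ in the strip $|\mathrm{Im}\,u|\le1$.
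- **An MLP activation** $\phi(u)$ is written as $\phi(2Bz)$ with $z=u/(2B)$. GELU, SiLU and $\tanh$ are holomorphic in the same strip, with at most linear growth.
- **Layer normalization** needs $u^{-1/2}$, where $u=\mathrm{Var}+\epsilon_{\mathrm{LN}}$. Let $z$ be the affine function of $u$ that sends $[1/(2B),2B]$ to $[-1,1]$. On the required complex neighborhood, $\mathrm{Re}\,u\ge1/(4B)$. If $u\in[1/B,B]$, then $|z|\le1-1/(2B^2)$.

It remains to score the output. Let $\ell_t$ be the output logits, let $e_t$ be the one-hot label, and put $\ell_*=\sum_te_t\ell_t$. Define
$$w_t=\tanh\big(2B(\ell_t-\ell_*)+1-2e_t\big),\qquad y_o=\frac1{1+\sum_t\exp(10Bw_t)}.$$
Each $w_t$ is an activation of the form $\tanh(\Gamma z)$, and $y_o$ is a softmax gate. Every input on which the model is $B$-bounded is in range for the resulting circuit.

If the margin exceeds $1/B$, then every $w_t\le-1/2$. If the margin is at most zero, then some $w_t\ge1/2$. Since $B\ge\log N$, every input satisfies
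$$\mathbf 1[\text{margin}>1/B]-N^{-4}\le y_o\le\mathbf 1[\text{margin}>0]+N^{-4}.\tag{7}$$

Run the algorithm of Appendix D.4. On success, output
$$b=\mathbb Ep_o-1/R-N^{-4}.$$
Theorem 13 and (7) give all three parts of Theorem 1, after enlarging $A$ and $C$. The degree and the logarithm of the running time are both $\Gamma^{O(L)}\le AB^{CL}$.

Under the hypothesis of Theorem 3, the algorithm succeeds. Applying Theorem 13 to $\mu$ and to the uniform distribution gives $|\mathbb E_\mu y_o-\mathbb Ey_o|\le2/R$. Both inequalities of Theorem 3 now follow from (7). ∎

### E.2 Proof of Corollary 2

Fix an input and reveal the noise matrices in the order they are used. A vector $u$ entering a matrix is independent of that matrix's noise $G$. So each coordinate of $Gu$ is conditionally subgaussian with parameter at most $s\|u\|_\infty$.

Choose $t=O_L(\sqrt{\log N})$ large enough that, with probability at least $1-N^{-A-1}$, none of the polynomially many subgaussian variables in this proof exceeds $t$ times its parameter. On this event:

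- a matrix increases the sup norm by a factor of at most $s(1+t)$;
- a normalization increases it by a factor of at most $2s^{3/2}$;
- attention averages and activations do not increase it;
- gating multiplies two such bounds, and a residual connection adds two.

Thus all vector coordinates in the forward pass are at most $U=(st)^{O_L(1)}$. In particular, $\mathrm{Var}+\epsilon_{\mathrm{LN}}\in[1/s,U^2+1]$.

For an attention logit, write the query as $q=(Q_0+G)u$ and the key as $(K_0+G')u'$. The logit equals
$$\varsigma\langle Q_0u,K_0u'\rangle+\varsigma\langle Gu,K_0u'\rangle+\varsigma\langle q,G'u'\rangle.$$
The first term is at most $sU^2$ in modulus. Since $\varsigma\le d_{\mathrm{head}}^{-1/2}$, each of the other two is conditionally subgaussian with parameter at most $s^2U^2$.

So for some integer $B=\mathrm{polylog}\,N$ with $B\ge\log N$, the model is $B$-bounded on each fixed input except with probability $N^{-A-1}$ over the noise. Averaging over inputs, the fraction of inputs on which it is not $B$-bounded exceeds $N^{-A}$ with probability at most $1/N$. Otherwise Theorem 1 applies, and $\mathrm{acc}_{1/B}\ge\mathrm{acc}_{1/\log N}$. ∎
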